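# What Breaks the Tie? Action Frequencies of ε-Greedy Learners in Newcomblike Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Newcomblike environment, rewards depend on the agent's policy as well as on its action. An ε-greedy learner can keep several actions in use only if they are equally good as pure policies. We ask what then decides how often each is used. We study bandit problems with bounded rewards and a mild regularity condition, and agents with sample-average Q-values whose exploration rate $\varepsilon_t$ decreases to zero and is not summable.

For a class of noisy problems that includes Death in Damascus, we determine the outcome for every such schedule. Under slow decay, the frequencies converge to the Perron eigenvector of an explicit matrix. This need not be ratifiable and may use strictly dominated actions. If $\sum_t\varepsilon_t/\sqrt t<\infty$, a single action takes frequency one. For all remaining schedules, including $\varepsilon_t=t^{-1/2}$, the frequencies almost surely have no limit. Much of the analysis holds outside this class. It shows that these agents have no limit frequency in Loss-Averse Rock-Paper-Scissors, as Bell et al. conjectured, and that arbitrarily small reward noise can reverse this conclusion.

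## 1 Introduction

Suppose that every day you choose one of three cities to hide in. Death knows your policy and draws his own destination from it. You receive 0 if you meet him. Otherwise you receive 12 in either of the first two cities and 5 in the third. This is a version of Death in Damascus (Gibbard and Harper, 1978). The only ratifiable policy, that is, the only one that is a best response to itself, is $(1/2,1/2,0)$. This mixture also strictly dominates the third city.

An ε-greedy learner with vanishing exploration does not settle on this mixture. On any late day it has a favourite city, and Death almost certainly finds it there. But its favourite can change, so we may ask what fraction of its days it spends in each city.

Bell et al. (2021) introduced this notion of limit behaviour. They showed that all actions with positive limit frequency have the same value as pure policies. In our example every pure policy has value 0, so this says nothing about the proportions.

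We show that the proportions are decided by the exploration, even though exploration has frequency zero. Add a little noise to the rewards and let $\varepsilon_t=t^{-\beta}$, with $0<\beta\le1$. Then, almost surely:

- for $\beta<1/2$, the frequencies converge to $(3/7,3/7,1/7)$;
- for $\beta=1/2$, they do not converge;
- for $\beta>1/2$, one city has frequency one.

### 1.1 Contributions

All results concern the regular bandit problems and sample-average agents of Section 2.

Section 3 shows that, under slow exploration, a limit frequency must solve an eigenvector equation. With noisy rewards, no other schedule allows a mixed limit. Section 4 shows that, with noisy rewards, $\sum_t\varepsilon_t/\sqrt t<\infty$ forces a pure limit. This also reveals an exception to Theorem 9 of Bell et al., and we identify exactly which schedules produce it.

Section 5 proves global convergence to the eigenvector for a class of hide-and-seek problems, which completes the classification for that class. Section 6 treats Loss-Averse Rock-Paper-Scissors.

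### 1.2 Related work

The closest work is that of Bell et al. (2021). Their Theorems 7–9 give necessary conditions on the *support* of a limit frequency. They do not determine the frequencies or say when a limit exists.

Wunder et al. (2010) and Banchio and Mantegazza (2022) study ε-greedy learners in games through continuous-time approximations with a fixed exploration rate. The latter show that ties between Q-values can sustain dominated actions. In our setting exploration vanishes, and the outcome depends on its size relative to fluctuations that such approximations discard.

Tied actions have also been studied in ordinary bandits. Kalvit and Zeevi (2021) contrast the balanced sampling of UCB with the imbalance of Thompson sampling. Zhou et al. (2026) analyse absorption into a single arm for greedy algorithms that never explore. Lamberton et al. (2004) give step-size criteria for a different bandit algorithm to become trapped.

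Several of our tools are classical. The complementarity conditions in Theorem 3 are of the kind studied by Seeger (1999). Our two conditions on schedules have the form of Prokhorov's criterion for the strong law and of Hirsch's (1965) integral test. Theorem 6 uses the contraction property of positive matrices (Birkhoff, 1957).

## 2 Preliminaries

### 2.1 Newcomblike decision processes

A *bandit Newcomblike decision process* (NDP) has a set $A$ of $K\ge2$ actions. Taking action $a$ under policy $\pi$ gives a reward with distribution $R(a,\pi)$ and mean $q_\pi(a)$. Rewards are uniformly bounded.

Let $\pi_b$ be the pure policy that takes $b$, and write $q_b=q_{\pi_b}$ and $U_a=q_a(a)$. Let $\pi_b^\varepsilon$ take a uniformly random action with probability $\varepsilon$, and take $b$ otherwise.

**Definition 1.** The NDP is *regular* if, for all $a,b\in A$:

1. $q_{\pi_b^\varepsilon}(a)\to q_b(a)$ as $\varepsilon\to0$.
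2. $q_{\pi_a^\varepsilon}(a)$ is differentiable in $\varepsilon$ at $0$.
3. The Wasserstein-1 distance between $R(a,\pi_a^\varepsilon)$ and $R(a,\pi_a)$ is $O(\varepsilon)$.

Its *exploration matrix* $B$ is given by
$$B_{ab}=\frac{q_b(a)-U_a}{K}\quad(a\ne b),\qquad B_{aa}=\frac{d}{d\varepsilon}q_{\pi_a^\varepsilon}(a)\Big|_{\varepsilon=0}.$$
The NDP is *noisy* if every $R(a,\pi_a)$ has positive variance, and *noiseless* if every $R(a,\pi_a)$ is a point mass.

Thus, while $b$ is the greedy action, action $a$ collects reward in excess of $U_a$ at rate approximately $\varepsilon B_{ab}$ per step.

For example, let the agent play a game with payoff matrix $M$ against an independent draw from its own policy. This NDP is regular and noiseless, with
$$B_{ab}=\frac{M_{ab}-M_{aa}}K\quad(a\neq b),\qquad B_{aa}=\frac1K\sum_b(M_{ab}-M_{aa}).\tag{1}$$
By *adding noise* we mean adding i.i.d. bounded, nondegenerate, mean-zero terms to the rewards. This makes the NDP noisy and preserves both regularity and $B$.

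### 2.2 Agents

The agent first takes each action once. Let $N_t(a)$ be the number of times it has taken $a$ by step $t$, and let $Q_t(a)$ be the average of the rewards received for $a$.

At step $t>K$ the agent selects one *greedy action* $g_t\in\arg\max_aQ_{t-1}(a)$, with any non-anticipating rule for breaking ties. It uses the policy $\pi_{g_t}^{\varepsilon_t}$, takes action $a_t$ and receives $r_t$. Its *action frequencies* are $P_t=N_t/t$.

Throughout, the schedule $\varepsilon_t\in(0,1]$ is deterministic and nonincreasing, and
$$\varepsilon_t\to0,\qquad E_t:=\sum_{s\le t}\varepsilon_s\to\infty .$$

**Definition 2.** The schedule is *slow* if
$$\sum_t\frac1t\exp(-cE_t^2/t)<\infty\quad\text{for every }c>0.$$
It is *fast* if $\sum_t\varepsilon_t/\sqrt t<\infty$, and *critical* if it is neither slow nor fast.

No schedule is both slow and fast. A schedule of order $t^{-\beta}$ is slow for $0<\beta<1/2$ and fast for $1/2<\beta\le1$. One of order $t^{-1/2}(\log t)^{-\gamma}$ is slow for $\gamma<0$, critical for $0\le\gamma\le1$, and fast for $\gamma>1$.

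## 3 Mixed limit frequencies

Suppose that $P_t\to p$. By time $t$, exploration has contributed about $E_t(Bp)_a$ to the total reward of $a$, and this is averaged over about $tp_a$ plays. Actions that keep taking turns as the greedy action must have matching averages. If noise is negligible, $Bp$ must therefore be proportional to $p$ on the support of $p$.

**Theorem 3.** *Consider a regular NDP.*

1. *Suppose that the schedule is slow or the NDP is noiseless. Almost surely, if $P_t$ converges to some $p$ with support $I$, then $U_a$ has a common value $U$ on $I$, and there is a $\lambda$ such that*
$$(Bp)_a=\lambda p_a\quad\text{for }a\in I,\tag{2}$$
$$(Bp)_b\le0\quad\text{for }b\notin I\text{ with }U_b=U,\tag{3}$$
$$\lambda\ge\min\Big\{0,\ \frac1{|I|}\sum_{a\in I}B_{aa}\Big\}.\tag{4}$$
2. *Suppose that the NDP is noisy and the schedule is not slow. Almost surely, $P_t$ does not converge to a limit with more than one action in its support.*

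The constancy of $U_a$ on $I$ is Theorem 7 of Bell et al. Condition (4) is a stability requirement. When it fails, the greedy action's Q-value rises too quickly for the tie to persist.

## 4 Pure limit frequencies

Suppose that $a$ is used almost always, and that another action $b$ satisfies
$$q_b(b)=q_a(a)<q_a(b).\tag{5}$$
Exploration then keeps raising $Q_t(b)$. Without noise, $b$ must eventually displace $a$. With noise, a run of bad luck can end each of its spells as the greedy action. By time $t$ it has had about $E_t$ chances, and a chance leads to a spell of length $t$ with probability about $t^{-1/2}$. This suggests the following threshold.

**Theorem 4.** *Consider a noisy regular NDP.*

1. *If the schedule is fast, then $P_t$ almost surely converges to a pure policy, which may be random.*
2. *If the schedule is not fast and (5) holds, then almost surely $P_t$ does not converge to $\pi_a$.*

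Theorem 9 of Bell et al. excludes the limit $\pi_a$ under (5), provided that $b$ is played infinitely often and explored from policies near $\pi_a$. Theorem 4 shows that this boundary case needs a further hypothesis.

Indeed, take two-city Death in Damascus, with reward 0 for meeting Death and 1 otherwise, add noise, and let $\varepsilon_t=1/t$. Their provisos hold, and so does (5) for either city. Yet the frequencies converge to a pure policy. Their proof writes the limit of $Q_t(b)$ as a convex combination of $q_a(b)$ and $q_b(b)$, and the weight on $q_a(b)$ can be zero. Part 2 restores their conclusion under (5) for every schedule that is not fast.

## 5 Hide-and-seek problems

We now consider problems in which all pure policies are equally good and a little unpredictability always helps.

**Definition 5.** A regular NDP is a *hide-and-seek problem* if all the $U_a$ are equal and all entries of $B$ are positive.

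By (1), this includes every game against a copy in which the diagonal payoffs are equal and all other payoffs are larger. By the Perron–Frobenius theorem, $B$ has a unique eigenvector $p^*$ that is a probability vector, and its entries are positive.

**Theorem 6.** *In a noisy hide-and-seek problem, almost surely:*

1. *If the schedule is slow, then $P_t\to p^*$.*
2. *If the schedule is critical, then $P_t$ does not converge.*
3. *If the schedule is fast, then $P_t$ converges to a pure policy.*

*In a noiseless hide-and-seek problem, $P_t\to p^*$ almost surely for every schedule.*

In the example of Section 1, let $w=(12,12,5)$. Equation (1) gives $3(Bp)_a=w_a(1+p_a)$ for probability vectors $p$. Hence $p^*=(3/7,3/7,1/7)$, with eigenvalue $40/3$. A slowly exploring agent spends a seventh of its days in the strictly dominated city, and on almost all of those days it goes there greedily.

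## 6 Loss-Averse Rock-Paper-Scissors

In Loss-Averse Rock-Paper-Scissors (LARPS), the agent plays against a copy and receives $1$ for a win, $0$ for a draw and $-\ell$ for a loss, where $\ell>1$. Bell et al. take $\ell=10$ and conjecture that ε-greedy action frequencies do not converge. We confirm this for the agents of Section 2.2.

**Corollary 7.** *In LARPS, $P_t$ almost surely does not converge, for every schedule. If noise is added, then $P_t$ almost surely converges when the schedule is fast, and almost surely does not converge otherwise.*

*Proof.* All the $U_a$ are zero, and
$$3B=\begin{pmatrix}1-\ell&-\ell&1\\1&1-\ell&-\ell\\-\ell&1&1-\ell\end{pmatrix}.$$
We check that no $p$ satisfies (2)–(4).

- If $p=\pi_a$, then the action that beats $a$ violates (3).
- If $I=\{a,b\}$ and $b$ beats $a$, then (2) gives $-\ell p_b/p_a=p_a/p_b$, which is impossible.
- If $I=A$, then summing (2) gives $\lambda=2(1-\ell)/3<(1-\ell)/3<0$, which violates (4).

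Theorem 3(1) therefore covers the noiseless game, and the noisy game with a slow schedule. For the noisy game, Theorems 3(2) and 4(2) cover critical schedules, and Theorem 4(1) covers fast ones. ∎

## 7 Discussion and further work

Ratifiability constrains the limits of an agent's policies. The frequencies studied here follow a different rule. Under slow exploration they obey an eigenvector equation, built only from the environment's response to nearly pure policies.

Our proofs use sample averages, a single state and a monotone schedule. For a general matrix $B$ and a slow schedule, we have given only necessary conditions for a limit. It would be interesting to find sufficient ones, and to describe the fluctuations of $P_t$ when $\varepsilon_t=t^{-1/2}$.

## A Separating exploration from noise

We rescale the rewards to lie in $[0,1]$. The positive constants $c,C$ may change from line to line.

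Since the schedule is nonincreasing, $\varepsilon_t\le E_t/t$, $E_{2t}\le2E_t$, and $E_t/t$ decreases to zero. Put $\rho_k=E_{2^k}/2^{k/2}$. Grouping terms dyadically shows that the schedule is slow exactly when $\sum_ke^{-c\rho_k^2}<\infty$ for all $c>0$. Exchanging the order of summation shows that it is fast exactly when $\sum_k\rho_k<\infty$.

Let $S_t(a)=N_t(a)(Q_t(a)-U_a)$. With sums over $K<s\le t$, define
$$Y_t(b)=\sum_s\varepsilon_s\mathbf 1\{g_s=b\},\qquad G_t(a)=\sum_s\mathbf 1\{a_s=g_s=a\},$$
$$S_t(a,b)=\sum_s\mathbf 1\{a_s=a,\ g_s=b\}(r_s-U_a).$$
Let $\mathcal F_t$ be the history through step $t$, including the choice of $g_{t+1}$.

**Lemma 8.** *In a regular NDP, the process can be constructed together with independent random walks $W_a$, whose steps have the law of $R(a,\pi_a)-U_a$, so that almost surely:*

1. *$S_t(a,b)=\mathbf 1\{a=b\}W_a(G_t(a))+B_{ab}Y_t(b)+o(E_t)$.*
2. *The number of steps $s\le t$ with $g_s=b\ne a_s$ is $(1-1/K)Y_t(b)+o(E_t)$.*

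*Proof.* Take independent uniform variables $\omega_{a,n}$. On the $n$th occasion that $a_s=g_s=a$, let the reward be the $\omega_{a,n}$-quantile of $R(a,\pi_a^{\varepsilon_s})$. Let the $n$th step $\xi_{a,n}$ of $W_a$ be the same quantile of $R(a,\pi_a)$, minus $U_a$. Use fresh randomness for everything else, and include each $\omega_{a,n}$ in the history when it is used.

Set
$$Z_s=\mathbf 1\{a_s=a,\ g_s=b\}\big(r_s-U_a-\mathbf 1\{a=b\}\xi_{a,G_s(a)}\big).$$
Then $|Z_s|\le1$, and regularity gives
$$\mathbb E[Z_s\mid\mathcal F_{s-1}]=\varepsilon_s\mathbf 1\{g_s=b\}(B_{ab}+o(1)).$$
We also have $\mathbb E[|Z_s|\mid\mathcal F_{s-1}]\le C\varepsilon_s$. For $a\ne b$ this is immediate. For $a=b$ it holds because the quantile coupling attains the Wasserstein-1 distance.

Since $\sum_s\varepsilon_s/E_s^2<\infty$, the martingale convergence theorem and Kronecker's lemma give $\sum_{s\le t}(Z_s-\mathbb E[Z_s\mid\mathcal F_{s-1}])=o(E_t)$. This proves part 1. The same argument applied to $\mathbf 1\{g_s=b\ne a_s\}$ proves part 2. ∎

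We record some consequences, all of which hold almost surely. There are $O(E_t)=o(t)$ non-greedy steps by time $t$, and
$$S_t(a)=W_a(G_t(a))+(BY_t)_a+o(E_t).\tag{6}$$
In particular, $S_t(a)=o(t)$ by the strong law.

For any real sequence $(z_s)$,
$$\sum_{s\le t}z_s\le o(t)\quad\Longrightarrow\quad\sum_{s\le t}\varepsilon_sz_s\le o(E_t).\tag{7}$$
Indeed, summation by parts writes the second sum as a nonnegative combination of partial sums of $z$. The same combination equals $E_t$ when $z\equiv1$.

If $P_t\to p$, then (7) gives $Y_t/E_t\to p$, and hence
$$S_t(a)=W_a(G_t(a))+E_t\big((Bp)_a+o(1)\big).\tag{8}$$
Moreover, each $a$ with $p_a>0$ is greedy at some step of $(T,2T]$ for every large $T$, and $Q_t(a)\to U_a$. So $U_a$ is constant on the support of $p$.

Finally, if the schedule is slow or the NDP is noiseless, then
$$\max_{n\le t}|W_a(n)|=o(E_t).\tag{9}$$
In the slow case this follows from the Borel–Cantelli lemma and Hoeffding's maximal inequality, which gives, for every $\eta>0$,
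$$\mathbb P\Big(\max_{n\le2^{k+1}}|W_a(n)|\ge\eta E_{2^k}\Big)\le2e^{-\eta^2\rho_k^2/4}.$$

We also need two lemmas about random walks.

**Lemma 9.** *Let $W$ be a random walk with nondegenerate mean-zero steps in $[-1,1]$.*

1. *For $x,n\ge1$, the probability that $\min_{m\le n}W(m)\ge-x$ lies between two positive constant multiples of $\min\{1,x/\sqrt n\}$.*
2. *Fix $\delta\in(0,1]$. There are $c,C>0$ such that, for large $T$ with $n_0=\delta T/2$ an integer and for $0\le y\le cT$,*
$$\mathbb P\big(W(n)-W(n_0)\ge y\text{ for all }n\in[\delta T,2T]\big)\ge ce^{-Cy^2/T}.$$

*Proof.* Part 1 is the gambler's ruin estimate; see Lawler and Limic (2010, Section 5.1).

For part 2, split steps $n_0+1,\dots,2n_0$ into $m=\lceil(y+2\sqrt T)^2/n_0\rceil$ blocks of nearly equal length. These blocks are long if $c$ is small and $T$ is large. By the central limit theorem, each block sum is at least $\sqrt{n_0/m}$ with probability at least some $c_1>0$. So $W(\delta T)-W(n_0)\ge y+2\sqrt T$ with probability at least $c_1^m$.

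Independently, by Kolmogorov's inequality, the walk stays within $2\sqrt T$ of $W(\delta T)$ until time $2T$ with probability at least $1/2$. ∎

**Lemma 10.** *Let $H_k$ be events determined by the walks $W_a$. Suppose that $\sum_k\mathbb P(H_k)=\infty$ and*
$$\mathbb P(H_i\cap H_k)\le C\,\mathbb P(H_i)\big(\mathbb P(H_k)+2^{-(k-i)/2}\big)\qquad(i<k).\tag{10}$$
*If the event that infinitely many $H_k$ occur is invariant under finite permutations of the step vectors $(\xi_{a,n})_{a\in A}$, then it has probability one.*

*Proof.* By Kochen and Stone (1964), its probability is at least
$$\limsup_n\frac{\big(\sum_{k\le n}\mathbb P(H_k)\big)^2}{\sum_{i,k\le n}\mathbb P(H_i\cap H_k)},$$
which is positive by (10). The Hewitt–Savage zero–one law completes the proof. ∎

## B Proof of Theorem 3

### B.1 Necessary conditions on the limit

Suppose that $P_t\to p$. By (8) and (9), for $a\in I$,
$$Q_t(a)-U=\frac{E_t}t\Big(\frac{(Bp)_a}{p_a}+o(1)\Big).$$
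Each action in $I$ is greedy infinitely often, so the ratios $(Bp)_a/p_a$ agree. This is (2).

Suppose that $b\notin I$, $U_b=U$ and $(Bp)_b>0$. Since $N_t(b)=o(t)$, we get $(t/E_t)(Q_t(b)-U)\to\infty$. Then eventually no action in $I$ is greedy, which is impossible. This proves (3).

For (4), put $m=|I|$ and $\tau=\sum_{a\in I}B_{aa}$. If $m=1$, then $\lambda=\tau$. So suppose for a contradiction that $m\ge2$, $\lambda<0$ and $m\lambda<\tau$. Let
$$V_t=\max_{a\in I}Q_t(a)-U=\frac{E_t}t(\lambda+o(1)).$$
Below, sums over $t$ run over $T<t\le2T$, and $\Delta$ denotes the increment at step $t$.

There are three kinds of step that can change $V$.

- If $a_t=g_t=a\in I$, then $\Delta V_t\ge\Delta Q_t(a)=(r_t-U-V_{t-1})/N_t(a)$.
- If $g_t\in I$ and $a_t\ne g_t$, then $\Delta V_t\ge0$.
- If $g_t\notin I$ and $a_t\in I$, then $|\Delta V_t|=O(1/T)$. By Lemma 8(2), there are $o(E_T)$ such steps.

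Therefore
$$V_{2T}-V_T\ge\sum_{a\in I}\sum_t\frac{\Delta S_t(a,a)-V_{t-1}\Delta G_t(a)}{N_t(a)}-o(E_T/T).$$

By Lemma 8(1) and (9), $S_t(a,a)=B_{aa}p_aE_t+o(E_t)$. Summation by parts against the monotone weights $1/N_t(a)\sim1/(p_at)$ gives
$$\sum_t\frac{\Delta S_t(a,a)}{N_t(a)}=B_{aa}\sum_t\frac{\varepsilon_t}t+o(E_T/T).$$
Similarly, $V_{t-1}/N_t(a)=(\lambda+o(1))E_t/(p_at^2)$ and $G_t(a)=p_at+o(t)$. Summation by parts against the monotone weights $E_t/t^2$ gives
$$\sum_t\frac{V_{t-1}\Delta G_t(a)}{N_t(a)}=\lambda\sum_t\frac{E_t}{t^2}+o(E_T/T).$$

On the other hand, $\Delta(E_t/t)=(\varepsilon_t-E_t/t)/(t-1)$, so
$$V_{2T}-V_T=\lambda\sum_t\Big(\frac{\varepsilon_t}t-\frac{E_t}{t^2}\Big)+o(E_T/T).$$
Combining these estimates, we obtain
$$\sum_t\frac1t\Big[(\tau-\lambda)\varepsilon_t-(m-1)\lambda\frac{E_t}t\Big]\le o(E_T/T).$$

The bracket is affine in $\varepsilon_t\in[0,E_t/t]$. Its values at the endpoints are $-(m-1)\lambda E_t/t$ and $(\tau-m\lambda)E_t/t$, and both are positive multiples of $E_t/t$. So the left side is at least $cE_T/T$, a contradiction. ∎

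### B.2 No mixed limit unless the schedule is slow

Choose $c_0>0$ with $\sum_ke^{-c_0\rho_k^2}=\infty$. Fix $a\ne b$ and $\delta=2^{-j}$, where $j\ge1$. We claim that there is a $\theta>0$ such that, almost surely, for infinitely many $T=2^k$,
$$W_a(n)\ge\theta E_T\quad\text{and}\quad W_b(n)\le0\qquad\text{for all }n\in[\delta T,2T].\tag{11}$$

Let $n_0=\delta T/2$. Let $J_k$ be the event that (11) holds with each $W(n)$ replaced by $W(n)-W(n_0)$, and put
$$H_k=J_k\cap\{W_a(n_0)\ge0\ge W_b(n_0)\}.$$
Then $H_k$ implies (11).

For large $k$, the central limit theorem and Lemma 9(2) give
$$\mathbb P(H_k)\ge\tfrac15\mathbb P(J_k)\ge ce^{-C\theta^2\rho_k^2},$$
where $C$ does not depend on $\theta$. Choose $\theta$ with $C\theta^2\le c_0$, so that $\sum_k\mathbb P(H_k)=\infty$.

The events $J_i$ and $J_k$ are independent when $k-i\ge j+2$, which gives (10). A finite permutation of the steps affects only finitely many $H_k$. The claim now follows from Lemma 10, and it holds simultaneously for all $a,b,j$.

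Suppose that $P_t\to p$ with $p_a,p_b>0$. Label the actions so that $(Bp)_a/p_a\ge(Bp)_b/p_b$, and take $\delta<\min\{p_a,p_b\}$. For large $T$ and $t\in[T,2T]$, both $G_t(a)$ and $G_t(b)$ lie in $[\delta T,2T]$.

When (11) holds, (8) and $U_a=U_b$ give
$$t\big(Q_t(a)-Q_t(b)\big)\ge\theta E_T-o(E_T)>0\qquad\text{for all }t\in[T,2T].$$
So for infinitely many $T$, action $b$ is never greedy in $(T,2T]$. This contradicts $p_b>0$. ∎

## C Proof of Theorem 4

### C.1 Fast schedules

The main step is the following lemma.

**Lemma 11.** *In a noisy regular NDP with a fast schedule, if $a\ne b$ and $U_a=U_b$, then $\min\{P_t(a),P_t(b)\}\to0$ almost surely.*

*Proof.* Subtract $U_a$ from all rewards, so that they lie in $[-1,1]$ and $U_a=U_b=0$. By regularity and noisiness, there are constants $t_0>K$ and $\sigma>0$ with the following property. For $t>t_0$, the reward for a greedy play of $a$ or $b$ has conditional mean $O(\varepsilon_t)$ and conditional variance at least $\sigma^2$.

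Put $\kappa=4/\sigma^2$ and $h_0=1/(2\kappa)$. Constants below do not depend on $h$, $T$ or $L$.

We first build a process that is positive only when both Q-values exceed $-h$. For $0<h\le h_0$, define
$$X_t(a)=N_t(a)(Q_t(a)+h),\qquad\varphi(x)=\mathbf 1\{x>0\}\big(1-e^{-\kappa h(x+1)}\big),$$
and define $X_t(b)$ likewise. Let
$$\Phi_t=\varphi(X_t(a))\,\varphi(X_t(b)).$$
Playing $a$ or $b$ changes the corresponding $X$ by $\zeta=r_t+h\in[-1,2]$. The function $\varphi$ is nondecreasing, and any single step increases $\Phi$ by at most $3\kappa h$.

We claim that, for $t>t_0$,
$$\mathbb E[\Phi_t\mid\mathcal F_{t-1},\,a_t=g_t]\le\Phi_{t-1}+Ch\varepsilon_t.\tag{12}$$
If $g_t\notin\{a,b\}$, then $\Phi$ does not change. By symmetry, suppose that $g_t=a$, and put $x=X_{t-1}(a)$.

If $x\le0$, then $Q_{t-1}(b)\le Q_{t-1}(a)\le-h$, because $a$ is greedy. The factor belonging to $b$ is then zero both before and after the step.

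If $x>0$, then $\varphi(x+\zeta)\le1-e^{-\kappa h(x+1+\zeta)}$, because $\zeta\ge-1$. Using $e^{-y}\ge1-y+y^2/4$ for $|y|\le1$, we get
$$\mathbb E\,e^{-\kappa h\zeta}\ge1-\kappa h(h+C\varepsilon_t)+\frac{\kappa^2h^2\sigma^2}4=1-C\kappa h\varepsilon_t.$$
Hence $\mathbb E\,\varphi(x+\zeta)\le\varphi(x)+Ch\varepsilon_t$, which proves (12).

Next we add a weight that is large when $Q_t(a)$ is unusually low. Let $T=2^k\ge t_0$, let $\theta\in\{0,T^{-1/2}\}$, and put $\Gamma_t=e^{-\theta S_t(a)}$. A greedy step multiplies $\Gamma$ by at most $1+\theta^2+C\theta\varepsilon_t$ in expectation. A non-greedy step has probability at most $\varepsilon_t$ and multiplies $\Gamma$ by at most $1+2\theta$.

Given $\mathcal F_{t-1}$ and $a_t$, the variable $\Phi_t$ is a nondecreasing function of $r_t$, and $\Gamma_t$ is a nonincreasing function of $r_t$. Their conditional covariance is therefore at most zero. Together with (12), this gives, with $\gamma_t=\theta^2+C\theta\varepsilon_t$,
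$$\mathbb E[\Gamma_t\mid\mathcal F_{t-1}]\le(1+\gamma_t)\Gamma_{t-1},$$
$$\mathbb E[\Phi_t\Gamma_t\mid\mathcal F_{t-1}]\le(1+\gamma_t)\Phi_{t-1}\Gamma_{t-1}+Ch\varepsilon_t\Gamma_{t-1}.$$

The $\rho_k$ are bounded, so $\sum_{t\le2T}\gamma_t\le C$. We also have $\Gamma_{t_0}\le C$ and $\Phi_{t_0}\le Ch$. The first inequality thus gives $\mathbb E\,\Gamma_t\le C$ for $t_0\le t\le2T$. Divide the second by $\prod_{t_0<s\le t}(1+\gamma_s)$ and sum it up to any stopping time $\nu\in[t_0,2T]$. This gives
$$\mathbb E[\Phi_\nu\Gamma_\nu]\le ChE_T.\tag{13}$$

Now fix $\delta>0$. Call an integer $L\ge0$ *admissible* if $h:=(L+2)/\sqrt T\le h_0$. For such $L$, let $D_{k,L}$ be the event that some $t\in[T,2T]$ satisfies all of the following:

- $N_t(a),N_t(b)\ge\delta T$;
- $Q_t(a),Q_t(b)\ge-(L+1)/\sqrt T$;
- $Q_t(a)\le-L/\sqrt T$, if $L\ge1$.

Take $\theta=0$ if $L=0$, and $\theta=T^{-1/2}$ otherwise. At such a time $t$, both $X_t(a)$ and $X_t(b)$ are at least $\delta\sqrt T$. Hence $\Phi_t\ge(1-e^{-\kappa\delta})^2$ and $\Gamma_t\ge e^{\delta L}$. Applying (13) at the first such time, or at $2T$ if there is none, gives
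$$\mathbb P(D_{k,L})\le C_\delta(L+2)e^{-\delta L}\rho_k.$$
This is summable over $k$ and $L$. So almost surely only finitely many of these events occur, and the same holds with $a$ and $b$ exchanged.

Finally, suppose that $P_t(a),P_t(b)\ge\delta$ at some large $t\in[2^k,2^{k+1}]$. Both Q-values are then $o(1)$, since $S_t=o(t)$. Label the actions so that $Q_t(a)\le Q_t(b)$. Then $L=\lfloor2^{k/2}\max\{0,-Q_t(a)\}\rfloor$ is admissible, and $D_{k,L}$ occurs. So there are only finitely many such $t$. Since $\delta$ was arbitrary, the lemma follows. ∎

*Proof of Theorem 4(1).* Let $U$ be the largest value of $U_a$ among actions with $\limsup_tP_t(a)>0$. Let $x_t$ be the total frequency of the actions with $U_a=U$. We first show that $x_t\to1$.

Choose $\eta\in(0,1/3)$ such that $x_T\ge\eta$ for infinitely many $T$, and consider a large such $T$. Some action $a$ with $U_a=U$ has $N_T(a)\ge\eta T/K$. Since $S_t=o(t)$, we have $Q_t(a)=U+o(1)$ throughout $[T,2T]$.

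For the same reason, an action $b$ with $U_b<U$ can be greedy in $(T,2T]$ only while its count is $o(T)$. It is therefore played $o(T)$ times in that interval. Actions with $U_b>U$ have frequencies tending to zero. Thus, uniformly for $t\in[T,2T]$,
$$1-x_t\le\frac Tt(1-x_T)+o(1).$$
In particular $x_{2T}\ge\eta$. Iterating along $T,2T,4T,\dots$ gives $x_t\to1$.

Lemma 11, applied to all pairs of tied actions, now gives $\max_aP_t(a)\to1$. Each coordinate of $P_t$ changes by at most $1/t$ per step, so the maximising action is eventually constant. ∎

### C.2 Schedules that are not fast

*Proof of Theorem 4(2).* Condition (5) says that $U_a=U_b=:U$ and $B_{ba}>0$. For $T=2^k$, put
$$f_k=\min\{B_{ba}E_T/2,\ \sqrt T\}.$$
This sequence increases to infinity, and we consider only large $k$. Define
$$D_k=\{W_b(n)\ge-f_k\text{ for all }n\le2T\},$$
$$H_k=D_k\cap\{W_a(n)\le0\text{ for all }n\in[T/2,2T]\}.$$
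We show that almost surely infinitely many $H_k$ occur.

By the central limit theorem and Lemma 9(2), the condition on $W_a$ has probability bounded away from zero. By independence and Lemma 9(1), both $\mathbb P(H_k)$ and $\mathbb P(D_k)$ are of order
$$f_k2^{-k/2}=\min\{B_{ba}\rho_k/2,\ 1\}.$$
These terms have infinite sum, because the schedule is not fast.

Let $i<k$ and $n_i=2^{i+1}$. Stopped when $W_b$ first falls below $-f_i$, the martingale $W_b+f_i+1$ is nonnegative. Hence
$$\mathbb E\big[(W_b(n_i)+f_i+1)\mathbf 1_{D_i}\big]\le f_i+1.$$
The Markov property at time $n_i$ and Lemma 9(1) then give
$$\mathbb P(H_i\cap H_k)\le C2^{-k/2}\,\mathbb E\big[(W_b(n_i)+f_k+1)\mathbf 1_{D_i}\big]\le C2^{-k/2}\big(f_i+1+f_k\mathbb P(D_i)\big).$$
This implies (10). Since $f_k\to\infty$, a finite permutation of the steps affects only finitely many $H_k$. So Lemma 10 applies.

Now suppose that $P_t\to\pi_a$. For large $k$ at which $H_k$ occurs, (8) gives, throughout $t\in[T,2T]$,
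$$Q_t(a)-U\le\frac{CE_T}T,\qquad Q_t(b)-U\ge\frac{B_{ba}E_T}{4N_t(b)}.$$
Since $N_t(b)=o(T)$, action $a$ is never greedy in $(T,2T]$. This contradicts $P_t\to\pi_a$. ∎

## D Proof of Theorem 6

Part 3 is Theorem 4(1). For part 2, Theorem 3(2) excludes mixed limits. Theorem 4(2) excludes pure limits, since (5) holds for every pair of distinct actions.

It remains to show that $P_t\to p^*$ when the schedule is slow or the NDP is noiseless. All entries of $B$ are positive and $\sum_bY_t(b)\sim E_t$. So (6) and (9) give
$$S_t(a)=(1+o(1))(BY_t)_a,\tag{14}$$
and each of these quantities is eventually positive and of order $E_t$.

For a sequence $v_t$ of eventually positive vectors, define
$$\Lambda(v)=\max_{a,b}\ \limsup_{t\to\infty}\frac{v_t(a)/p^*_a}{v_t(b)/p^*_b}\ \ge1.$$
By (14), $\Lambda(S)<\infty$. We compare $\Lambda$ for the sequences $N$, $Y$ and $S$.

First, $\Lambda(N)\le\Lambda(S)$. Fix $a,b$ and $\alpha>\Lambda(S)p^*_a/p^*_b$. If $s$ is large and $g_{s+1}=a$, then $S_s(a)/N_s(a)\ge S_s(b)/N_s(b)>0$, because all the $U_a$ are equal. Hence $N_s(a)\le\alpha N_s(b)$.

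After the last step up to time $t$ at which $a$ is greedy, it is played only $O(E_t)$ more times. Therefore
$$N_t(a)\le\alpha N_t(b)+o(t).$$
This also holds if $a$ is greedy only finitely often. Summing these inequalities over $a$ shows that $\liminf_tN_t(b)/t>0$ for every $b$. Dividing by $N_t(b)$ then gives the claim.

Second, $\Lambda(Y)\le\Lambda(N)$. For $\alpha>\Lambda(N)p_a^*/p_b^*$, apply (7) to $z_s=\mathbf 1\{g_s=a\}-\alpha\mathbf 1\{g_s=b\}$. This gives
$$Y_t(a)\le\alpha Y_t(b)+o(E_t).$$
Summing over $a$ shows that $\liminf_tY_t(b)/E_t>0$, and the claim follows as before.

Third, let $\lambda>0$ be the eigenvalue belonging to $p^*$. The matrix $\Pi_{ab}=B_{ab}p_b^*/(\lambda p_a^*)$ is stochastic, and its entries are at least some $\eta>0$. With $y_b=Y_t(b)/p_b^*$, we have
$$\min y\ \le\ \frac{(BY_t)_a}{\lambda p_a^*}=(\Pi y)_a\ \le\ \max y-\eta(\max y-\min y).$$
By (14), it follows that $\Lambda(S)-1\le(1-\eta)(\Lambda(Y)-1)$.

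The three comparisons together give
$$0\le\Lambda(N)-1\le(1-\eta)(\Lambda(N)-1)<\infty.$$
Hence $\Lambda(N)=1$, which means that $P_t\to p^*$. ∎
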